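\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\title{Optimal t-SNE tears regularly sampled trajectories at branch points: a sharp threshold at minimal connectivity or strong exaggeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Developmental trajectories often look fragmented in t-SNE plots. This is usually attributed to low graph connectivity, and stability across repeated runs has been proposed as a diagnostic. We identify a different cause, branching, and determine its effect on the optimum of the t-SNE loss. The data are $n$ regularly spaced cells on a fixed planar network of curves, such as a lineage tree, with equal affinities between cells at most $k$ steps apart. We treat two regimes: unexaggerated t-SNE with $k=1$, and any sufficiently large constant exaggeration with any $k=o(n)$. In each there is an explicit critical degree $b^*$. Away from borderline parameter values, every nearly optimal embedding keeps exactly $\min(b,b^*)$ of the $b$ branches at a branch point, tears off the others, and has no other tears. In the first regime $b^*=3$, so bifurcations survive and trifurcations do not. In the second, $b^*$ is bounded independently of $k$. For bounded $k$, all but $O(\log n)$ cells keep their true nearest neighbors, so a global stability score tends to one even when the displayed lineage is wrong. For unexaggerated t-SNE with general $k$ we prove a weaker result: sufficiently bushy trees with a polylogarithmic number of long branches are torn.
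\end{abstract}

\section{Introduction}

Single-cell studies of development aim to learn which cell states give rise to which. The answer is a network of trajectories, typically a tree, and it is often read from a t-SNE plot \cite{tsne}. A gap in the plot suggests that two populations are not connected. It therefore matters whether the t-SNE objective itself prefers to open gaps in a connected trajectory, and where it puts them.

Ma, Li, Hu and Yu \cite{ness} documented such fragmentation and linked it to a small graph connectivity parameter. They proposed NESS, which compares nearest neighbors across randomly initialized runs and uses their agreement to select this parameter. Their theorem concerns the discrete circle with $k=O(1)$ neighbors on each side. It states that the optimal embedding has diverging bilipschitz distortion, under the assumption that its scale is $n^\tau$ for some $0<\tau<1$. They left open the scale assumption and the extension to other one-dimensional structures. Many of their biological examples branch, and one of their reported artifacts is the loss of a lineage relationship at a branch point.

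Other theoretical work does not locate the gaps. Guarantees for t-SNE mostly concern separated clusters \cite{ls,ahk,cm}. Large-sample limits were studied in \cite{af,mp}, and collapse in high dimension in \cite{lm}. Haridas and Murray \cite{hm} construct symmetric critical points, which need not be minimizers. The closest variational result is that of Calder, Huang, Murray and Pickarski \cite{calder}. For maps from an interval to the line, their continuum energy has one smooth minimizer and infinitely many discontinuous ones. Finitely many cuts are thus invisible at leading order.

We compute the next order for planar embeddings of networks of curves, with the affinities of \cite{ness}. At this order a cut costs a logarithmic amount of attraction, and a branch point stores a logarithmic amount of repulsion. Comparing the two coefficients gives the number and location of all tears, with no assumption on the scale or regularity of the embedding. We do this for unexaggerated t-SNE with $k=1$, and for sufficiently strong exaggeration with any $k=o(n)$. We do not obtain the sharp law for unexaggerated t-SNE with $k\ge2$. There we prove tearing only when the number of branches grows with $n$.

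\section{Results}

Precise statements are in Section \ref{sec.methods}. Throughout, cells are regularly spaced and affinities are uniform. Regime I means exaggeration $\alpha=1$ and $k=1$. Regime II means a fixed $\alpha$ above an absolute constant and any $k=o(n)$.

\paragraph{A branch point holds a limited number of branches.}
Let $N\asymp n/k$ be the length of a branch in units of the neighborhood radius. In suitable units, $q$ branches leaving a point at equal angles repel one another with energy $S_q\log N$, where
\[
S_2-S_1=2,\qquad S_3-S_2=5.25\ldots,\qquad S_4-S_3=9.31\ldots,\qquad S_5-S_4=13.94\ldots.
\]
Tearing off one branch costs $\Gamma\log N$, with an explicit $\Gamma$. In both regimes, and apart from ties, the optimum keeps a $q$th branch attached exactly when $S_q-S_{q-1}<\Gamma$ (Theorem \ref{thm.main}).

\paragraph{At minimal connectivity, t-SNE keeps bifurcations and tears trifurcations.}
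In Regime I we have $\Gamma=2\pi^2/3=6.57\ldots$. Curves, cycles and fixed binary trees are drawn with no gap longer than $n^{o(1)}$ typical spacings. If a parent lineage splits into three, one of the four branches is detached across a gap of at least $n^{1-o(1)}$ spacings. The same happens in any higher embedding dimension (Remark \ref{rem.dim}).

\paragraph{Under strong exaggeration, higher connectivity does not repair the tears.}
Exaggeration is known empirically to favor continuous structure \cite{bbk}. In Regime II, uniformly in $k$,
\begin{equation}\label{eq.gasym}
\Gamma=(1+o(1))\,\pi\sqrt{\frac{3\alpha(k+1)}{2k+1}}\qquad\text{as }\alpha\to\infty .
\end{equation}
The critical degree therefore grows with $\alpha$, but it is $O(\sqrt\alpha)$ for every $k=o(n)$.

\paragraph{A torn lineage can have an almost perfect stability score.}
For bounded $k$ in either regime, every choice of which branches to detach is nearly optimal. The resulting pictures show different lineage relationships, yet they agree on the nearest neighbors of all but $O(\log n)$ cells (Corollary \ref{cor.ness}).

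\paragraph{Bushy trees are torn for all parameter values.}
Theorem \ref{thm.bushy} applies to every $\alpha\ge1$ and every $k$, provided that the branches are long enough. It shows that a star or a balanced binary tree with a sufficiently large polylogarithmic number of branches has two neighboring cells drawn more than $N$ units apart.

\section{Discussion}

In the regimes solved here, the optimum does not fragment an unbranched curve, even at $k=1$. Large gaps observed on such curves in these regimes must come from incomplete optimization. Tears at branch points of high degree are required by the objective, and better optimization cannot remove them.

Comparing several good embeddings \cite{ness,rashomon} can reveal which branch was detached, but the evidence sits in very few cells. Our results suggest inspecting local stability scores near branch points, since a global average hides this evidence.

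The analysis has limitations. We have not computed the exaggeration threshold of Regime II, and the sharp law remains open for default t-SNE. Evaluating our formula for $\Gamma$ outside its proved range, with $k\to\infty$, gives about $7.3$ at $\alpha=1$ and $8.7$ at $\alpha=4$. Both values suggest $b^*=3$. This is only a heuristic, because an evenly spaced line need not be the optimal shape of a branch there. We also do not treat sampling noise, Gaussian affinities, or the output of a finite run of gradient descent.

\section{Methods}\label{sec.methods}

\subsection{Trajectory Model}

Let $\cG$ be a finite connected simple planar graph with at least one edge. We call its vertices \emph{nodes} and its edges \emph{branches}, and write $b_v$ for the degree of a node $v$. Replace each branch by a path with between $m$ and $C_0m$ steps, where $C_0$ is fixed. The $n$ vertices of the resulting graph are the \emph{cells}.

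A \emph{link} is an unordered pair of distinct cells at path distance at most $k$. Let $E$ be the set of links and put $N=m/k$. The affinity is $1/(2|E|)$ on links and zero elsewhere. When $\cG$ is a cycle, this is the model of \cite{ness}. A cut through the middle of a branch severs $\binom{k+1}{2}$ links.

For $Y=(y_i)\in(\R^2)^n$, the loss with exaggeration $\alpha\ge1$ is
\begin{equation}\label{eq.loss}
\cL(Y)=\frac{\alpha}{|E|}\sum_{\{i,i'\}\in E}\log\big(1+\|y_i-y_{i'}\|^2\big)
+\log\Big(\frac1{|E|}\sum_{i<i'}\frac1{1+\|y_i-y_{i'}\|^2}\Big).
\end{equation}
For $\alpha=1$ this is the Kullback--Leibler divergence minimized by t-SNE. A sequence of embeddings is \emph{nearly optimal} if
\[
\cL(Y)\le\inf\cL+o\big(N^{-1}\log N\big)\qquad\text{as }N\to\infty.
\]
This includes global minimizers whenever they exist. Our unit of length $s(Y)$ is the median of $(1+\|y_i-y_{i'}\|^2)^{1/2}$ over links.

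\subsection{The Critical Degree}

Let $G(\theta)=(\pi-\theta)/\sin\theta$ for $0<\theta<2\pi$, with $G(\pi)=1$. Define $S_0=S_1=0$ and
\[
S_q=q\sum_{l=1}^{q-1}G(2\pi l/q)\qquad(q\ge2).
\]
Thus $S_2=2$, $S_3=4\pi/\sqrt3$ and $S_4=4\pi+4$. An infinite straight line with spacing $h$ has loss $\cE(h)=\alpha A(h)+\log z(h)$, where
\[
A(h)=\frac1k\sum_{j=1}^k\log(1+h^2j^2),\qquad z(h)=\frac1k\sum_{t\ge1}\frac1{1+h^2t^2}.
\]
The two regimes and their tearing costs are as follows.
\begin{description}
\item[Regime I.] Here $\alpha=1$, $k=1$ and $\Gamma=2\pi^2/3$.
\item[Regime II.] Here $\alpha\ge\alpha_0$ is fixed, where $\alpha_0$ is a large absolute constant, and $k=k(n)=o(n)$. By Lemma \ref{lem.spacing}, $\cE$ has a unique minimizer $h_*$. We set $\Gamma=2\alpha k(k+1)h_*^2z(h_*)$.
\end{description}
In both cases the critical degree is
\[
b^*=\max\{q\ge1:\ S_q-S_{q-1}<\Gamma\}.
\]
We call the parameters \emph{nondegenerate} if $\Gamma$ stays bounded away from the increments $S_q-S_{q-1}$ as $n\to\infty$. Regime I is nondegenerate and has $b^*=3$.

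\begin{thm}[Tearing law]\label{thm.main}
Fix $\cG$ and $x,\eta\in(0,1)$. Let $Y$ be nearly optimal in Regime I or II, with nondegenerate parameters. Consider the links with $\|y_i-y_{i'}\|>N^xs(Y)$. For each node $v$, the number of them within path distance $kN^\eta$ of $v$ is
\[
\big((b_v-b^*)_++o(1)\big)\binom{k+1}{2},
\]
and only $o(k^2)$ of them lie elsewhere. Without nondegeneracy, the number near $v$ is still at least $(b_v-b^*-1-o(1))\binom{k+1}{2}$.
\end{thm}

To define the NESS scores \cite{ness}, take several embeddings and record how often each cell is among the $K$ nearest neighbors of each other cell. Symmetrize these frequencies by taking the maximum. The local score of a cell is a quantile of its nonzero frequencies, and the global score is the mean local score.

\begin{cor}[Tears and stability]\label{cor.ness}
Assume the hypotheses of Theorem \ref{thm.main}, including nondegeneracy, and let $k$ be bounded.
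\begin{enumerate}
\item[(a)] At each node $v$, exactly $(b_v-b^*)_+$ branches are torn. Each has one pair of consecutive cells, within $n^{o(1)}$ steps of $v$, drawn at least $n^{1-o(1)}s(Y)$ apart. All other consecutive cells are at most $n^{o(1)}s(Y)$ apart.
\item[(b)] Every choice of $(b_v-b^*)_+$ branches at each node is realized by a nearly optimal sequence.
\item[(c)] For fixed even $K$, all but $O(\log n)$ cells have the same $K$ nearest neighbors in $Y$ as along the trajectory. The global NESS score of any fixed number of nearly optimal embeddings is $1-O(n^{-1}\log n)$.
\end{enumerate}
\end{cor}

Theorem \ref{thm.main} and Corollary \ref{cor.ness} are proved in Section \ref{sec.proof} of the Supplement.

\subsection{Trees with Many Branches}

\begin{thm}[Tearing for all parameters]\label{thm.bushy}
For every $\alpha\ge1$ there is a constant $C$ with the following property. Let $\cG$ be a tree with $B$ branches of $m$ steps each, in which any two nodes are at most $\Delta$ branches apart. Let $k\ge1$, and suppose that
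\[
C\Delta^2(\log n)^9\le B\le N .
\]
Then every $Y$ with $\cL(Y)\le\inf\cL+k/n$ has a link of length greater than $Ns(Y)$.
\end{thm}

Theorem \ref{thm.bushy} is proved in Section \ref{sec.bushy} of the Supplement.

\newpage
\appendix
\begin{center}{\LARGE Supplemental Notes}\end{center}

\section{Proof of Theorem \ref{thm.main}}\label{sec.proof}

The proof matches upper and lower bounds on the loss to precision $o(N^{-1}\log N)$. We first replace the loss by a pair energy. On a single branch, we charge the repulsion of each distant pair to a random chain of links joining it. This shows that a straight branch is optimal up to a bounded error, and it gives the exact cost of a long link near a node. We then show that arbitrary curves leaving a common point repel at least as strongly as equiangular rays. The main argument combines these two facts at each length scale.

The inverse-square repulsion of curves is the M\"obius energy \cite{ohara,fhw}, and the angle function $G$ appears in Karpenkov's extension of it to graphs \cite{karp}. Lemma \ref{lem.junction} adapts the interpolation method of Cohn and Kumar \cite{ck} from point configurations to curves.

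\subsection{Preparations and notation}

\paragraph{A pair energy.}
In Regime II put
\[
D_{ii'}=\|y_i-y_{i'}\|,\qquad \phi(D)=\log(1+D^2),\qquad w(D)=(1+D^2)^{-1}.
\]
In Regime I put
\[
D_{ii'}=(1+\|y_i-y_{i'}\|^2)^{1/2}/\rho,\qquad \phi(D)=2\log D,\qquad w(D)=D^{-2},
\]
where $\rho>0$ is chosen below. In both cases $D$ satisfies the triangle inequality. Define
\[
\cH=\sum_{e\in E}\phi(D_e)+\lambda\sum_{i<i'}w(D_{ii'}),\qquad f=\phi+\lambda w .
\]
Since $\log u\le u-1$,
\begin{equation}\label{eq.var}
\cL\le\alpha\cH/|E|-1-\log(\alpha\lambda),\qquad\text{with equality at }\lambda=\frac{|E|}{\alpha\sum_{i<i'}w(D_{ii'})}.
\end{equation}
For our nearly optimal $Y$ we use the value of $\lambda$ that gives equality. In Regime I we choose $\rho$ so that this value is $1/\zeta(2)=6/\pi^2$.

Let $\cH'$ be the energy of any other planar configuration, computed with the same $\lambda$ and with its Euclidean distances in place of $D$. By \eqref{eq.var} and $|E|\asymp Nk^2$,
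\begin{equation}\label{eq.compare}
\cH\le\cH'+o(k^2\log N).
\end{equation}
In Regime I, the competitor is first magnified by a factor tending to infinity.

\begin{lem}\label{lem.convex}
The increments $S_q-S_{q-1}$ increase strictly, and $S_q-S_{q-1}\ge q$ for $q\ge2$.
\end{lem}

\begin{proof}
We use the standard identities
\begin{equation}\label{eq.fourier}
\int_\R\frac{\cos(\omega x)\,dx}{2\cosh x-2\cos\theta}=\frac{\pi\sinh((\pi-\theta)\omega)}{\sin\theta\,\sinh(\pi\omega)},\qquad
\sum_{l=0}^{q-1}\frac1{2\cosh x-2\cos\frac{2\pi l}{q}}=\frac{q\coth(qx/2)}{2\sinh x}.
\end{equation}
The integral equals $G(\theta)$ at $\omega=0$. Hence, for $q\ge1$,
\[
S_q=\int_0^\infty\frac{q^2\coth(qx/2)-q\coth(x/2)}{\sinh x}\,dx .
\]
The function $u\coth u$ is increasing and convex on $(0,\infty)$, so $u^2\coth u$ is strictly convex. This proves the first claim. The second follows from convexity, $S_1=0$ and $S_q\ge q(q-1)$.
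\end{proof}

\begin{lem}[Junction inequality]\label{lem.junction}
Fix $q\ge2$ and $\delta>0$. There are $M>1$ and $\kappa>0$ such that any $1$-Lipschitz curves $\gamma_1,\dots,\gamma_q:[0,M]\to\R^2$ starting at the origin satisfy
\[
\sum_{\mu\ne\mu'}\int_1^M\!\!\int_1^M\frac{ds\,ds'}{\kappa+\|\gamma_\mu(s)-\gamma_{\mu'}(s')\|^2}\ge(S_q-\delta)\log M .
\]
\end{lem}

\begin{proof}
For fixed $M$ the set of such tuples is compact. The left side is continuous in the tuple for $\kappa>0$ and increases as $\kappa\downarrow0$, so its minimum tends to the infimum at $\kappa=0$. It therefore suffices to prove the bound $(S_q-o(1))\log M$ at $\kappa=0$, uniformly as $M\to\infty$.

Put $\Lambda=M/\log^2M$. If one curve stays in the disc of radius $\Lambda$, its interaction with the part $s'\in[1,\Lambda]$ of another is at least $(M-1)(\Lambda-1)/(4\Lambda^2)\gg\log M$. So assume that every curve leaves this disc.

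For $0\le x\le X:=\log\Lambda$, let $\theta_\mu(x)$ be the polar angle of the first point of $\gamma_\mu$ at radius $\exp(x)$. Since $\|\gamma_\mu\|$ is $1$-Lipschitz, the map from radius to first hitting time pushes Lebesgue measure on $[1,\Lambda]$ to a measure at most $ds$ on $[1,M]$. The energy is therefore at least
\begin{equation}\label{eq.cyl}
\sum_{\mu\ne\mu'}\int_0^X\!\!\int_0^X\frac{dx\,dx'}{2\cosh(x-x')-2\cos(\theta_\mu(x)-\theta_{\mu'}(x'))}.
\end{equation}

Let $u_1\le\dots\le u_{q-1}$ be the numbers $2\cos(2\pi l/q)$, $1\le l<q$, with multiplicity. Put $P_l(u)=\prod_{\nu\le l}(u-u_\nu)$. By telescoping,
\[
\frac1{u'-u}=\sum_{l=0}^{q-2}\frac{P_l(u)}{P_{l+1}(u')}+\frac{P_{q-1}(u)}{P_{q-1}(u')(u'-u)}.
\]
Take $u'=2\cosh x$ and $u=2\cos\theta$, and call the sum $H(x,\theta)$. We have $P_{q-1}(2\cos\theta)=\sin^2(q\theta/2)/\sin^2(\theta/2)$. Thus $H$ lies below the kernel in \eqref{eq.cyl} and agrees with it at $\theta=2\pi l/q$ for $1\le l<q$.

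Each $P_l(2\cos\theta)$ has nonnegative Fourier coefficients. Indeed, for $0\le L<q$ the Gaussian binomial theorem gives
\[
B_L(\theta):=\prod_{\nu=0}^{L-1}2\cos\Big(\frac\theta2+\frac{\pi(2\nu-L+1)}{2q}\Big)
=\sum_{r=0}^L\cos\big((r-\tfrac L2)\theta\big)\prod_{\nu=1}^r\frac{\sin(\pi(L-\nu+1)/q)}{\sin(\pi\nu/q)},
\]
and all these coefficients are positive. Comparing zeros and leading coefficients shows that, for $1\le l\le q-2$, the function $P_l(2\cos\theta)$ equals $B_l^2$ if $q-l$ is odd and $B_{l-1}B_{l+1}$ otherwise.

Each $1/P_{l+1}(2\cosh x)$ is positive. It is also positive definite, being a product of functions whose Fourier transforms are positive by \eqref{eq.fourier}. Hence
\[
H(x,\theta)=\sum_{\nu=0}^{q-2}c_\nu(x)\cos\nu\theta,
\]
where each $c_\nu$ is nonnegative and positive definite. For $\nu\ge1$, add and subtract the terms $\mu=\mu'$ to get
\[
\sum_{\mu\ne\mu'}\iint c_\nu(x-x')\cos\nu\big(\theta_\mu(x)-\theta_{\mu'}(x')\big)\,dx\,dx'\ge-q\iint c_\nu(x-x')\,dx\,dx' .
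\]
The term $\nu=0$ does not depend on the angles. All these bounds are equalities when $\theta_\mu\equiv2\pi\mu/q$. So this choice minimizes \eqref{eq.cyl}, and its value is $S_qX-O(1)$.
\end{proof}

\paragraph{Charging repulsion to links.}
Let $h=1$ in Regime I, and let $hk\le1$ in Regime II. For $t>k$, $1\le j\le k$ and $\xi\ge-hj$, write $r=ht$ and $\bar\xi=\min(\xi,3/2)$, and set
\[
g_{t,j}(\xi)=
\begin{cases}
\displaystyle\int_{hj}^{hj+\xi}|w'(\max(u,r))|\,du,& r\ge1,\\[2mm]
|w'(r)|\,\bar\xi+(t/j)\,\bar\xi^{\,2},& r<1.
\end{cases}
\]
Let $\chi_t(D)=w(D)-w(r)-w'(r)(D-r)$ if $r\ge1$ and $D<r$, and let $\chi_t(D)=0$ otherwise.

\begin{lem}\label{lem.chain}
We have $\chi_t\ge0$. If $t=\sum_\nu j_\nu$ and $D\le\sum_\nu(hj_\nu+\xi_\nu)$, then
\[
w(D)\ge w(ht)-\sum_\nu g_{t,j_\nu}(\xi_\nu)+\chi_t(D).
\]
\end{lem}

\begin{proof}
In Regime I, $w$ is convex. In Regime II,
\[
w(D)-w(r)-w'(r)(D-r)=\frac{(D-r)^2(2rD+r^2-1)}{(1+r^2)^2(1+D^2)}.
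\]
So $\chi_t\ge0$ in both cases.

Let $r\ge1$. The function $\Psi(x)=\int_0^x|w'(\max(u,r))|\,du$ is increasing and concave, hence subadditive, and it is linear on $[0,r]$. Therefore
\[
\sum_\nu g_{t,j_\nu}(\xi_\nu)\ge\Psi(D)-\Psi(r)=w(r)-w(D)+\chi_t(D).
\]

The case $r<1$ occurs only in Regime II. If all $\xi_\nu\le3/2$, use that $w$ decreases, that $w''\ge-2$, and that $(\sum\xi_\nu)^2\le\sum(t/j_\nu)\xi_\nu^2$. Otherwise the claimed lower bound is at most $w(r)+r|w'(r)|-9/4<0$.
\end{proof}

A \emph{composition} of $t$ will mean a division of $[0,t]$ into consecutive intervals, called parts, with lengths in $\{1,\dots,k\}$.

\begin{lem}\label{lem.link}
Consider Regime I with $h=1$ and $\lambda=1/\zeta(2)$, or Regime II with $\lambda\le\lambda_0$, a small absolute constant. In the second case one can choose $h$ with $hk\asymp\lambda^{1/3}$, and in both cases one can choose a random composition of each $t>k$, so that the following hold with absolute constants.
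\begin{enumerate}
\item[(i)] The expected number of parts of length $j$ that begin in a given interval of $u\ge k$ integers is at most $Cu/k^2$. In particular, their expected total number $n_{t,j}$ is at most $Ct/k^2$.
\item[(ii)] For $1\le j\le k$ and all $\xi$,
\[
F_j(\xi):=f(hj+\xi)-f(hj)-\lambda\sum_{t>k}n_{t,j}\,g_{t,j}(\xi)\ge c\log(1+\xi^2).
\]
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Regime I.} All parts have length one, so (i) is clear and $n_{t,1}=t$. With $x=1+\xi$,
\[
xF_1'(\xi)=2\lambda\big(\zeta(2)-\omega(x)\big),\qquad \omega(x)=x^{-2}+x\sum_{t\ge2}t\max(x,t)^{-3}.
\]
The function $\omega$ is convex on $(0,2]$ and on each $[l,l+1]$ with $l\ge2$ an integer. Moreover $\omega(1)=\zeta(2)$, and for such $l$,
\[
\omega(l)=\frac{l+1}{2l}+l\sum_{t>l}t^{-2}\le\frac{l+1}{2l}+\frac l{l+1/2}\le1.55<\zeta(2).
\]
Hence $xF_1'(\xi)\ge c\min(\xi,1)$ for $\xi\ge0$, and $xF_1'(\xi)\le c\,\xi$ for $\xi\le0$. Integrating gives (ii).

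\emph{Regime II: choice of $h$.} Write $a=hk$. In the rest of this proof, $o(1)$ refers to $\lambda\to0$, uniformly in $k$. Put $\sigma_j=f'(hj)$ and $\delta_t=\lambda|w'(ht)|$. For small $a$ and $\lambda$, the ratio $\sigma_j/(2hj)$ is close to $1$, and $h^2\sum_{t>k}t|w'(ht)|$ is close to $\int_0^\infty r|w'(r)|\,dr=\pi/2$. By continuity we can choose $a\asymp\lambda^{1/3}$ so that
\begin{equation}\label{eq.balance}
Q:=\sum_{j\le k}j\sigma_j=\sum_{t>k}t\delta_t=(\pi/2+o(1))\,\lambda h^{-2}.
\end{equation}

\emph{Choice of compositions.} Let $\beta$ be a probability vector on $\{1,\dots,k\}$ with $\beta_j\le2\sigma_j/\sum_l\sigma_l$. Then $\beta_j\le C/k$, so its mean $\bar\beta$ is at least $ck$. Starting from $t$, remove independent parts with law $\beta$ until the remainder is at most $k$. Use the remainder as the last part.

By Wald's identity, this walk visits an interval of $u\ge k$ integers at most $Cu/k$ times in expectation. So it visits any given integer below $t$ with probability at most $C/k$. A remainder $j$ can be reached only from the $j$ positions $k+1,\dots,k+j$. Its probability $\varrho_{t,j}$ therefore satisfies
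\[
\varrho_{t,j}\le Cj/k^2+(C/k)\mathbf 1\{t\le k+j\}.
\]
This proves (i). Wald's identity also gives $n_{t,j}=\nu_t\beta_j+\varrho_{t,j}$, where $\nu_t\le t/\bar\beta$ is the expected number of removed parts.

Put $T_j=\sum_t\delta_t\varrho_{t,j}$. Since $\sum_t\delta_t\le C\lambda/h$, and $\delta_t\le4\lambda a$ for $t\le2k$, we have $T_j\le Ca\sigma_j$. The map sending $\beta$ to the normalization of $(\sigma_j-T_j)_j$ is continuous and preserves the compact convex set of admissible $\beta$. Choose a fixed point by Brouwer's theorem.

At the fixed point, the vector $(\sum_t\delta_tn_{t,j}-\sigma_j)_j$ is a multiple of $\beta$. Multiplying by $j$ and summing gives zero, by \eqref{eq.balance} and $\sum_jjn_{t,j}=t$. Thus
\begin{equation}\label{eq.match}
\sum_{t>k}\delta_tn_{t,j}=\sigma_j,\qquad \nu_t\beta_j\le(1+o(1))\,t\sigma_j/Q .
\end{equation}

\emph{Proof of (ii).} The coefficient of $\bar\xi^{\,2}$ in $\lambda\sum_tn_{t,j}g_{t,j}$ is
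\[
\lambda\sum_{k<t<1/h}\frac tj\,n_{t,j}\le(1+o(1))\frac{2h\lambda}{Q}\cdot\frac1{3h^3}+O(\lambda/a^2)=\frac4{3\pi}+o(1)<0.43 .
\]
Since $\log(13/4)>1.178$, we have $0.43\,\bar\xi^{\,2}\le0.83\log(1+\xi^2)$ for all $\xi\ge-1$.

The remaining terms of $\lambda\sum_tn_{t,j}g_{t,j}$ sum to at most $\sigma_j\xi$, by \eqref{eq.match}. For $\xi\le3/2$, Taylor's formula gives
\[
f(hj+\xi)-f(hj)-\sigma_j\xi=\log(1+\xi^2)+O(a\xi^2).
\]
For $\xi>3/2$, part (i) bounds the remaining terms by
\[
\frac{C\lambda}{k^2}\sum_{t>k}t|w'(ht)|\min(\xi,1+ht)\le Ca\log(2+\xi),
\]
while $f(hj+\xi)-f(hj)\ge\log(1+\xi^2)-O(a^2)$. In both ranges, $F_j(\xi)\ge0.1\log(1+\xi^2)$ once $\lambda_0$ is small.
\end{proof}

\paragraph{Lower and upper bounds.}
From now on constants may depend on $\alpha$, $\cG$ and $C_0$. In the next two propositions, $\lambda\asymp1$ and $h\asymp1/k$. The cells \emph{inside} a branch are its cells other than the two nodes.

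Let $\cH^0$ be the sum over branches of the energy of their inside cells, placed on a straight line with spacing $h$. In Regime II,
\begin{equation}\label{eq.H0}
\cH^0=|E|\big(A(h)+\lambda z(h)+o(1)\big).
\end{equation}
For a link $e$ spanning $j$ steps, put $\xi_e=D_e-hj$. Put $U_e=1+d_e/k$, where $d_e$ is the smallest path distance from an endpoint of $e$ to a node.

Let $W$ be the sum of $w(D_{ii'})$ over pairs that are not links and are not inside a common branch. Let $\Xi$ be the sum of $\chi_t(D_{ii'})$ over pairs that are $t>k$ steps apart inside a common branch.

\begin{prop}\label{prop.lower}
With $h$ and $\lambda$ as in Lemma \ref{lem.link}, there are constants $c,C,C_1>0$ such that every configuration satisfies
\[
\cH-\cH^0\ge\sum_{e\in E}\Big[c\log\big(1+\min(\xi_e,C_1U_e)^2\big)+2\log_+\frac{D_e}{C_1U_e}\Big]+\lambda W+\lambda\Xi-Ck^2 .
\]
\end{prop}

\begin{proof}
Inside each branch, apply Lemma \ref{lem.chain} to every pair $t>k$ steps apart, and average over the composition of $t$. Let $n_{t,e}$ be the expected number of times these pairs use a link $e$ spanning $j$ steps. Then
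\[
n_{t,e}\le\min(n_{t,j},\,CU_e/k),\qquad n_{t,e}=n_{t,j}\quad\text{if }t<d_e .
\]
The bound $CU_e/k$ follows from Lemma \ref{lem.link}(i), because the possible offsets of $e$ within a pair lie in an interval of length $kU_e$.

Relative to the straight line, the branch thus has energy at least its share of $\lambda\Xi$ plus $\sum_eR_e(\xi_e)$, where
\[
R_e(\xi)=f(hj+\xi)-f(hj)-\lambda\sum_tn_{t,e}g_{t,j}(\xi)=F_j(\xi)+\lambda\sum_t(n_{t,j}-n_{t,e})g_{t,j}(\xi).
\]
If $\xi<0$, the last sum is at least
\[
-C|\xi|k^{-2}\sum_{t\ge\max(d_e,k)}t|w'(ht)|\ge-C|\xi|/U_e,
\]
so $R_e\ge c\xi^2-C/U_e^2$. These errors are affordable, since $\sum_eU_e^{-2}=O(k^2)$.

If $\xi\ge0$, then $R_e\ge F_j\ge c\log(1+\xi^2)$. Moreover, when $x=hj+\xi\ge3$,
\[
R_e'(\xi)\ge f'(x)-\frac{CU_e}k\sum_{t\ge1}|w'(\max(x,ht))|\ge\frac2x-\frac{CU_e}{x^2}.
\]
Integrate this from $x=C_1U_e$. The error is at most $C/C_1$, which is less than half the value of $R_e$ at that point if $C_1$ is large. This proves the required bound for links inside branches.

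There are $O(k^2)$ other links, and they have $U_e\le2$. Each contributes $f(D_e)\ge2\log_+D_e-C$, which suffices.
\end{proof}

\begin{prop}\label{prop.upper}
At each node $v$, select any $q_v\ge1$ of its branches. There is a planar configuration that keeps these attached, tears off the others, and has energy
\[
\cH'\le\cH^0+\sum_v\Big[\frac{\lambda}{2h^2}S_{q_v}+k(k+1)(b_v-q_v)\Big]\log N+O(k^2).
\]
\end{prop}

\begin{proof}
Take a planar drawing of $\cG$ and retract each unselected branch end from its node. Bend the selected ends so that they are straight near the node and meet at equal angles. Insert meanders so that each branch has length equal to its number of steps divided by $m$. These lengths lie in $[1,C_0]$, so the curvatures and separations can be controlled uniformly.

Magnify the drawing by $hm$ and place the cells at arclength spacing $h$. At each unselected end, move the first $k$ inside cells to within distance $O(1)$ of the node. In Regime I, keep them a fixed positive distance from all other cells.

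Each such end creates $\binom{k+1}2$ links of length $\asymp N$, which cost $k(k+1)\log N+O(k^2)$. All other terms involving moved cells or nodes, and all other links across nodes, cost $O(k^2)$.

Inside a branch, a chord spanning $t$ steps has length at most $ht$ and at least $ht\max(c,1-Ct^2/m^2)$. Bending therefore does not increase attraction, and it increases repulsion by at most
\[
Cm\sum_{t\le C_0m}(ht)^{-2}\,t^2/m^2=O(k^2).
\]

Finally, $\int_0^\infty(1+u^2-2u\cos\theta)^{-1}du=G(\theta)$. So two branches meeting at angle $\theta$ contribute $\lambda h^{-2}G(\theta)\log N+O(k^2)$. Branches that do not meet contribute $O(k^2)$.
\end{proof}

In Regime I, magnifying this configuration gives $\cL(Y)\le C$. Since the first term of \eqref{eq.loss} is nonnegative, it follows that $\rho\ge c$. Thus $D_{ii'}$ exceeds the distance between $y_i/\rho$ and $y_{i'}/\rho$ by $O(1)$. We use these rescaled positions below. In Regime II we still have to locate $\lambda$.

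\begin{lem}\label{lem.spacing}
In Regime II, $\cE$ has a unique minimizer $h_*$, and \eqref{eq.gasym} holds. For nearly optimal $Y$ and large $N$ we have $c\le\lambda\le\lambda_0$. The corresponding $h$ from Lemma \ref{lem.link} satisfies
\[
2k(k+1)h^2/\lambda=\Gamma+o(1).
\]
\end{lem}

\begin{proof}
In this paragraph and the next, constants are absolute. Taking $hk=\alpha^{-1/2}$ gives $\inf\cE\le\frac32+\frac12\log\alpha$. Proposition \ref{prop.upper}, together with \eqref{eq.var} and \eqref{eq.H0} at $\lambda=1/(\alpha z(h))$, gives $\inf\cL\le\cE(h)+o(1)$ for any $h\asymp1/k$. Write either loss as $\alpha A+\log z$. Jensen's inequality gives $z\ge\exp(-A)$. So a loss of at most $2+\frac12\log\alpha$ forces
\[
A\le C\alpha^{-1}\log\alpha,\qquad 1/2\le z\le C\sqrt\alpha .
\]
For $Y$ this means $c\alpha^{-3/2}\le\lambda\le2/\alpha\le\lambda_0$.

For a line it means $c\alpha^{-1/2}\le hk\le C(\alpha^{-1}\log\alpha)^{1/2}$. On this interval, differentiate with respect to $\log h$. We have $\alpha A''\ge c$. The formula $2kz(h)=(\pi/h)\coth(\pi/h)-1$ gives $(\log z)'=-1+O(h)$ and $(\log z)''=O(h)$. So for large $\alpha_0$, the function $\cE$ is uniformly convex in $\log h$ there, and $h_*$ is unique. The equation $\cE'=0$ gives $\alpha h_*^2(k+1)(2k+1)/3\to1$ as $\alpha\to\infty$, which yields \eqref{eq.gasym}.

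Now let $h$ correspond to the multiplier $\lambda$ of $Y$, and put $u=\alpha\lambda z(h)$. By Proposition \ref{prop.lower}, \eqref{eq.H0} and equality in \eqref{eq.var},
\[
\cE(h_*)+o(1)\ge\cL(Y)\ge\cE(h)+(u-1-\log u)-o(1).
\]
Hence $u\to1$ and $h/h_*\to1$, which proves the last claim.
\end{proof}

\subsection{Main argument}

\paragraph{A first estimate.}
Combining \eqref{eq.compare} with Propositions \ref{prop.lower} and \ref{prop.upper} gives
\begin{equation}\label{eq.apriori}
\sum_{e\in E}\log(1+\xi_e^2)+W+\Xi\le Ck^2\log N .
\end{equation}
In particular, all but $o(|E|)$ links have $|\xi_e|\le1/2$. So $s(Y)\asymp\rho$ in Regime I and $s(Y)\asymp1$ in Regime II. It therefore suffices to count the links with $D_e>N^x$, for every $x\in(0,1)$.

\paragraph{Lanes.}
Fix a node $v$ and consider the cells within $m/3$ steps of it. Give each cell a coordinate equal to its path distance from $v$, with a minus sign on one chosen branch.

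For $1\le j\le k$ and a residue class modulo $j$, form a \emph{lane} as follows. Take the cells whose coordinates lie in that class, and join each to the cell $j$ steps away in the negative direction. A lane is a star with $b_v$ legs, whose hub is the cell with coordinate in $(-j,0]$. There are $\binom{k+1}2$ lanes at $v$, and no two share a link.

Call a link \emph{open at $x$} if $C_1U_e<N^x<D_e$. Choose a lane and $x\in(0,1)$ uniformly and independently. Let $O_v$ be the number of open links in the lane, and let $J_v$ be the number of legs with no open link. Then $O_v\ge b_v-J_v$, and
\begin{equation}\label{eq.cuts}
\sum_{e\text{ in a lane at }v}2\log_+\frac{D_e}{C_1U_e}\ge k(k+1)\,\E[O_v]\log N .
\end{equation}

\paragraph{Repulsion between unbroken legs.}
We claim that
\begin{equation}\label{eq.rep}
2h^2W\ge\Big(\sum_v\E[S_{J_v}]-o(1)\Big)\log N .
\end{equation}
Fix $v$ and $\delta>0$. The proof of Lemma \ref{lem.junction} gives $M$ and $\kappa$ that work for all $2\le q\le b_v$. Put $R=N^x$. The \emph{window} consists of the cells whose path distance from $v$ lies in $[kR,MkR]$.

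Let $W_v(x)$ be the sum of $w(D_{ii'})$ over pairs of window cells on different branches. Fix $\epsilon>0$, and set $W_v(x)=0$ for $x\notin[\epsilon,1-\epsilon]$. A given pair lies in the window for a set of $x$ of measure at most $\log M/\log N$. So the part of $W$ coming from pairs within $m/3$ steps of $v$ is at least $\E[W_v(x)]\log N/\log M$.

Since $\delta$ and $\epsilon$ are arbitrary, \eqref{eq.rep} follows once we show that
\begin{equation}\label{eq.window}
2h^2W_v(x)\ge(S_{J_v}-2\delta)\log M
\end{equation}
with probability tending to one, conditionally on $x\in[\epsilon,1-\epsilon]$.

Call a link \emph{long} if $D_e>N^{\epsilon/2}$. By \eqref{eq.apriori} there are $O(k^2/\epsilon)$ long links, so a lane contains $O(1/\epsilon)$ of them in expectation. The variable $x$ is independent of the lane. Hence, with probability tending to one, no long link in the lane has $U_e$ or $D_e$ within a factor $\log N$ of $R$.

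Restrict the lane to cells within $2MkR$ steps of $v$. On this event, each long link there has $U_e<R/\log N$, so it is either open or shorter than $R/\log N$. The long links that are not open therefore have total length $o(R)$ in probability.

For links that are not long, and any $\delta'>0$,
\[
(\xi_e)_+\le\delta'+C_{\delta'}N^{\epsilon/2}\log(1+\xi_e^2).
\]
The restricted lane has $O(MR)$ links in expectation, and $R\ge N^\epsilon$. By \eqref{eq.apriori}, these excess lengths also sum to $o(R)$ in probability.

Thus $\sum(\xi_e)_+=o(R)$ along each of the $J_v$ unbroken legs. Shorten each step of such a leg to length at most $hj$, keeping its direction, and interpolate linearly. After rescaling we obtain $1$-Lipschitz curves $\gamma_\mu$ starting at the origin. A lane cell at path distance $skR$ from $v$ on leg $\mu$ is drawn at
\begin{equation}\label{eq.approx}
y_{\rm hub}+hkR\,\gamma_\mu(s)+o(R).
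\end{equation}

Every other window cell is linked to the next lane cell on its branch. A given link plays this role for at most $2k$ lanes. So the expected number of window cells for which this link is long is $O(k/\epsilon)=o(kR)$. Hence \eqref{eq.approx} holds for all but $o(kR)$ window cells on the unbroken legs.

Since $hkR\asymp R\to\infty$, a Riemann sum now bounds $2h^2W_v(x)$ from below by the regularized energy in Lemma \ref{lem.junction}, up to $o(1)$. This proves \eqref{eq.window}; the case $J_v\le1$ is trivial.

\paragraph{Counting the tears.}
Let $q_v=\min(b_v,b^*)$, and put
\[
\Omega=\sum_{e\in E}\log\big(1+\min(\xi_e,C_1U_e)^2\big)+\sum_{e\text{ in no lane}}\log_+\frac{D_e}{C_1U_e}.
\]
Insert \eqref{eq.cuts} and \eqref{eq.rep} into Proposition \ref{prop.lower}, and compare with Proposition \ref{prop.upper} using \eqref{eq.compare}. In both regimes $2k(k+1)h^2/\lambda=\Gamma+o(1)$, and $\E[O_v]=O(1)$ by \eqref{eq.apriori}. We obtain
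\begin{equation}\label{eq.final}
\sum_v\E\big[S_{J_v}+\Gamma O_v\big]+\frac{c\,\Omega}{k^2\log N}\le\sum_v\big[S_{q_v}+\Gamma(b_v-q_v)\big]+o(1).
\end{equation}

By Lemma \ref{lem.convex}, $q_v$ minimizes $S_q+\Gamma(b_v-q)$ over $0\le q\le b_v$. Since $O_v\ge b_v-J_v$, it follows that $\Omega=o(k^2\log N)$. For nondegenerate parameters the minimum is strict by a fixed margin, so also
\begin{equation}\label{eq.conc}
\E|J_v-q_v|+\E|O_v-(b_v-q_v)|\to0 .
\end{equation}

Fix $x,\eta\in(0,1)$. The bound on the first sum in $\Omega$ shows that only $o(k^2)$ links have both $D_e>N^x$ and $U_e>N^{\min(x,\eta)/2}$. Every other link with $D_e>N^x$ is open at $x$. By the second sum, only $o(k^2)$ of those lie in no lane. So the number of links with $D_e>N^x$ within $m/3$ steps of $v$ is
\[
\binom{k+1}2\big(\E[O_v\mid x]+o(1)\big),
\]
and all but $o(k^2)$ of them lie within $kN^\eta$ steps of $v$.

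This number is nonincreasing in $x$. Divided by $\binom{k+1}2$, it converges in measure to the constant $b_v-q_v$, by \eqref{eq.conc}. It therefore converges at every $x\in(0,1)$.

Without nondegeneracy, strict convexity and \eqref{eq.final} still give $\Pr(J_v\ge b^*+2)\to0$. The same monotonicity argument gives the stated lower bound. This proves Theorem \ref{thm.main}. \qed

\begin{rem}[Higher embedding dimension]\label{rem.dim}
In Regime I, the theorem holds with $b^*=3$ for embeddings into any fixed $\R^d$, $d\ge2$. Only Lemma \ref{lem.junction} changes. In \eqref{eq.cyl}, the term $2\cos(\cdot)$ becomes $u=2\langle\omega_\mu(x),\omega_{\mu'}(x')\rangle$ for unit vectors $\omega_\mu$. Bound the kernel from below by its tangent in $u$ at $u_0=-2/(q-1)$. The slope $(2\cosh(x-x')-u_0)^{-2}$ is positive and positive definite, so the linear term has nonnegative total. The lemma then holds with
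\[
S_q'=q(q-1)\,G\big(\arccos(-1/(q-1))\big)
\]
in place of $S_q$. We have $S_q'=S_q$ for $q=2,3$, and $S_q'\ge1.3\,q(q-1)>S_3+\Gamma(q-3)$ for $q\ge4$. So the conclusions drawn from \eqref{eq.final} are unchanged.
\end{rem}

\subsection{Proof of Corollary \ref{cor.ness}}

(a) For bounded $k$ we have $N\asymp n$, and a count that is $o(k^2)$ is eventually zero. The lane with $j=1$ has probability bounded below, so \eqref{eq.conc} holds conditionally on it. For $x$ in a set of measure tending to one, this lane has exactly $b_v-q_v$ open links, and they lie on distinct legs. The localization and monotonicity in the last step above now give (a).

(b) The lower bound leading to \eqref{eq.final} matches Proposition \ref{prop.upper} up to $o(k^2\log N)$, for every selection of $q_v$ branches. By \eqref{eq.var}, all those configurations are nearly optimal, after sufficient magnification in Regime I.

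(c) Choose a constant $T>\max(k,K)$ with $hT\ge2$ and $3/(hT)^2\le w(hK)/2$. Consider a pair with $D\le hK$ that is not a link. If it is not inside a common branch, it contributes a positive constant to $W$. If it is $t\ge T$ steps apart inside a branch, then $\chi_t(D)\ge w(hK)-3/(ht)^2$, so it contributes a positive constant to $\Xi$. By \eqref{eq.apriori} there are $O(\log n)$ pairs of these two kinds.

Put $\delta=h/(3T+3)$. By \eqref{eq.apriori} again, all but $O(\log n)$ stretches of $T$ steps have each step at most $h+\delta$ and end-to-end distance at least $hT-\delta$. In such a stretch, the triangle inequality shows that cells $t$ steps apart satisfy $|D-ht|\le h/3$.

These two facts identify the $K$ nearest neighbors of all but $O(\log n)$ cells. Given a fixed number of embeddings, all but $O(\log n)$ rows of the symmetrized frequency matrix therefore have every nonzero entry equal to one. \qed

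\section{Proof of Theorem \ref{thm.bushy}}\label{sec.bushy}

We suppose that every link has length at most $Ns(Y)$ and show that $B\le C\Delta^2\log^9n$. The idea is that folding shortens long links at little cost, which limits the size of each branch. All branches must then fit into a region that is too small for them.

\paragraph{Normalization.}
Call the cells of a branch that are more than $k$ steps from both nodes its \emph{core}. Draw the cores straight, with spacing $1/k$. Collapse the remaining cells onto their nodes, and place all these pieces polynomially far apart. Since $\log^9n\le B\le N$, this gives $\inf\cL\le C$.

Let $z$ be the argument of the second logarithm in \eqref{eq.loss}. For a uniformly random link, the variable $X=\log(1+\|y_i-y_{i'}\|^2)+\log z$ satisfies $\E X\le C$ and $\E\exp(-X)\le1$. Its median is therefore $O(1)$, so $s(Y)^2\asymp1/z$.

If $s(Y)>n^4$, this implies that all pairwise distances exceed $cs(Y)/n$. Shrink $Y$ until $s(Y)=n^4$. The loss increases by at most $O(n^{-6})$, and lengths in units of $s(Y)$ change by a factor $1+o(1)$.

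We now measure lengths in units of $s(Y)$ and put $\varsigma=1/s(Y)\in[n^{-4},1]$. All links have $D\le2N$. As in \eqref{eq.compare}, no competitor lowers
\[
\cH=\sum_{e\in E}\log(\varsigma^2+D_e^2)+\lambda\sum_{i<i'}w(D_{ii'}),\qquad w(D)=(\varsigma^2+D^2)^{-1},\quad\lambda\asymp1,
\]
by more than $Ck^2$.

Let $I$ be an interval of cells in a core. Translating $I$ by a vector of length $n^{10}$ costs $O(k^2\log n)$ in attraction and makes its repulsion with all other cells negligible. Consequently
\begin{equation}\label{eq.cross}
\sum_{i\in I,\ i'\notin I}w(D_{ii'})\le Ck^2\log n .
\end{equation}
For the same reason, no rearrangement of $I$ within a set of diameter $O(N)$ lowers its internal energy by more than $Ck^2\log n$. Bisecting $I$ repeatedly, and applying Cauchy--Schwarz and \eqref{eq.cross} to each pair of halves, gives
\begin{equation}\label{eq.half}
\sum_{i\ne i'\in I}w(D_{ii'})^{1/2}\le C|I|\,k\log^{3/2}n .
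\end{equation}

\paragraph{Folding.}
Let $1\le L\le N$ and $|I|\le3kL$. Rotate $I$ by a uniform angle. Then apply, independently in each coordinate, the map $u\mapsto\operatorname{dist}(u+\vartheta,2L'\mathbb Z)$, with $L'$ uniform on $[L,2L]$ and $\vartheta$ uniform on $[0,2L']$. No distance increases, and all distances become at most $3L$. So every link in $I$ longer than $6L$ lowers its attraction by at least $1$.

Consider a pair with coordinate difference $d$ after the rotation. Given $L'$, the absolute folded difference equals $\operatorname{dist}(d,2L'\mathbb Z)$, apart from a component of density at most $C/L$. That distance is either $|d|$ or $\big||d|-2lL'\big|$ for some $l\ge1$. In the latter case it is piecewise linear in $L'$, with $O(|d|/L)$ pieces whose slopes are at least $c|d|/L$ in absolute value. So the law of the absolute folded difference is at most the point mass at $|d|$ plus $C/L$ times Lebesgue measure on $[0,2L]$.

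Integrate in both coordinates and average over the rotation. The new distance $D'$ satisfies
\[
\E\,w(D')\le w(D)+C\log n\,\big(L^{-1}w(D)^{1/2}+L^{-2}\big).
\]
By \eqref{eq.half}, some folding increases the internal repulsion of $I$ by at most $Ck^2\log^3n$. Hence $I$ contains at most $Ck^2\log^3n$ links longer than $6L$.

\paragraph{Conclusion.}
Cover a core by $O(N/L)$ such intervals so that each of its links lies in one of them, and sum over dyadic $L$. The links in the core have total length at most $Ck^2N\log^4n$.

These links split into $\binom{k+1}2$ paths, according to their span and residue class. One of the paths has length at most $CN\log^4n$, and every cell of the branch is within a bounded number of links of it. So each branch has diameter at most $CN\log^4n$, and the whole embedding has diameter at most $C\Delta N\log^4n$.

Applying \eqref{eq.cross} to an entire core gives
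\[
\frac{c\,Bm^2}{\Delta^2N^2\log^8n}\le Ck^2\log n .
\]
Since $m=kN$, this says $B\le C\Delta^2\log^9n$. \qed

\end{document}
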